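# Universal Community Consensus: An Exact Criterion for Deterministic Synchronous Agreement inside Unknown Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a group of agents can agree in bounded time, inside the convex hull of its own initial values, although its members are not told who belongs to the group or who is malicious. Protocols are deterministic and synchronous, use no signatures, and have unrestricted messages and local computation. The designer fixes an arbitrary family of *scenarios*, that is, communities together with their surroundings, in which values must stay safe. We assign to each scenario a combinatorial *depth*. No safe protocol guarantees agreement in fewer rounds than the depth. Conversely, one safe algorithm reaches exact agreement in every scenario of finite depth. Its round count is polynomial in the depth, the number of agents relied on, and their degree. It needs neither identifiers nor a bound on the size of the network. For scenarios of bounded size, and for scalar values with identifiers and untrusted outsiders, the only obstruction is a finite configuration of overlapping communities. For agents with identifiers and scalar values, we deduce the exact graph condition for tolerating $k$ external neighbors per agent and $f$ malicious agents, with $k$ and $f$ known. The earlier sufficient condition holds for no graph once $k\ge3$. Our messages can be exponentially long, which is unavoidable in this generality.

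**Keywords:** Consensus, Communities, Malicious Agents, Unknown Networks, Covering Arguments

## I. Introduction

This work characterizes when *community consensus* can be reached. The problem was posed by Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn [1]. A network contains several communities and some malicious agents. The legitimate agents of each community should converge to a common value without leaving the convex hull of their own initial values.

An agent does not know which neighbors share its community, so it cannot simply run consensus on a subgraph. An honest neighbor from another community can pull it out of the safe range. Malicious neighbors can invent an entire community around it.

The result of [1] is a sufficient condition for one algorithm, the median rule. It leaves open whether a failure is due to the algorithm or to the problem. The gap is large: Section III shows that the condition cannot be met when an agent has three external neighbors.

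We therefore consider all deterministic synchronous protocols without signatures, with no limit on messages or computation, and any rule for what counts as a community. We prove the following.

- Each scenario has a depth, which is a lower bound on the agreement time of every safe protocol. One safe algorithm reaches exact agreement in all scenarios of finite depth, in a number of rounds polynomial in their depth, size and degree (Theorem 1). This covers anonymous agents, unknown sizes, directed links and vector values.
- Suppose that scenarios have bounded size, or that values are scalar, agents have identifiers and outsiders are untrusted. Then infinite depth is equivalent to a finite obstruction, which also rules out asymptotic consensus (Theorem 2). For scalars, the obstruction is that the community can overlap two disjoint communities at once.

Thus, for a fixed safety requirement, serving one community never requires giving up on another. These are results about feasibility and rounds. We do not claim an efficient implementation.

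Section II reviews earlier work, and Section III recalls excess robustness. The model is in Section IV and the algorithm in Section V. Section VI states and proves the results. Section VII works out three examples, and Sections VIII and IX discuss uses and open questions.

## II. Related Literature

The closest work is [1], which builds on the median algorithm of Zhang and Sundaram [2]. Robustness conditions for one-hop trimming rules, including fractional ones, appear in [3].

For unrestricted protocols, tight conditions for *global* consensus have been found one model at a time. Examples are undirected graphs [4], directed graphs [5], local broadcast [6], directed hypergraphs [7], and vector values in complete graphs [8]. The algorithms of [5]–[7] assume a known graph and enumerate the possible fault sets. In complete networks, general adversaries [9], anonymous agents [10] and unknown participants [11] have also been treated.

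Agreement within groups is studied for federated and asymmetric trust [12]–[14]. There, agents declare whom they trust and communicate directly. Our notions of *confirmed* and *seen* adapt the quorums and blocking sets of [12], and our obstruction resembles a failure of transitivity in the sense of [15]. Here the quorums have to be inferred from relayed messages that may be forged.

We borrow several further ideas. The lower bound is the covering argument of Fischer, Lynch and Merritt [16]; the new part is its converse. Stabilization of views is classical for anonymous networks [17], [18]. Asking one safe protocol to succeed wherever any does follows work on broadcast [19]. The algorithm uses a king [20], graded agreement [21] and a halving argument [22].

## III. Background: Robustness

The *excess* of $u\in S$ is the number of its neighbors outside $S$ minus the number inside. A graph is $(r,s)$-excess robust [2] if, for all disjoint nonempty $S_0,S_1$, either at least $s\ge1$ of their agents have excess at least $r$, or all agents of one set do. A $(k,f)$-community in [1] is a $(k,f+1)$-excess robust induced subgraph of minimum degree at least $2f+k+1$. Here $k$ bounds the external neighbors of each agent, and $f$ counts the malicious agents.

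We use Stiebitz's theorem [23]. If $a,b$ are positive integer functions with $d_u\ge a(u)+b(u)+1$ for all $u$, then the vertices split into two nonempty parts in which each $u$ has at least $a(u)$, respectively $b(u)$, neighbors in its own part.

**Proposition 1.** *A graph of minimum degree at least 3 has a partition into two nonempty parts in which every $u$ has at most $d_u/2+1$ neighbors in the other part. Hence no $(k,f)$-community exists for $k\ge3$.*

*Proof.* Take $a(u)=b(u)=\lfloor(d_u-1)/2\rfloor$. In the resulting partition every excess is at most 2. ∎

## IV. Problem Formulation

### A. Graph Structure and Additional Notation

A *system* is a finite set of vertices, each either *legitimate* or a *source*. A legitimate vertex $x$ has a label $\lambda(x)$, which records its initial knowledge and determines its number $d_x$ of ports. Port $p$ listens to a vertex $x_p$. A label may be just the degree, or it may include identifiers or a map of the network.

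Values lie in $\mathbb R^q$, with $q\ge1$. In each round, every vertex emits one message, which is heard on all ports listening to it. The *state* of a legitimate vertex consists of its label, its initial value and the messages it has received. A *protocol* specifies the next message and the current value $\xi_x(t)$ as functions of the state. When identifiers are available, one message can carry separate parts for different neighbors.

### B. Fault Model

Sources emit arbitrary messages. A malicious agent that must broadcast is one source. A Byzantine agent, which can tell its neighbors different things, is one source per outgoing edge.

An agent outside a given community can be treated in two ways. If we do not rely on it, as in [1], we represent it by sources. If we rely on it to follow the protocol, it is a legitimate vertex.

### C. Community Structure

**Definition 1 (Scenario).** A *scenario* $B$ is a system with a nonempty set $M_B$ of legitimate vertices, its *members*. Its other legitimate vertices are *helpers*. A *specification* $\mathcal S$ is any set of scenarios. We write $n_B$ for the number of legitimate vertices of $B$, and $\Delta_B$ for their largest number of ports.

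Each community of a network gives its own scenario. All agents run the same protocol, so a guarantee for $\mathcal S$ applies simultaneously to all communities whose scenarios lie in $\mathcal S$. The protocol may depend on $\mathcal S$, but agents are not told their scenario.

**Definition 2 (Fold and depth).** A *$T$-fold* of a system is a sequence of equivalence relations $\sim_0,\dots,\sim_T$ on its vertices, each refining the previous one, such that for legitimate $x,y$:

- $x\sim_0y$ implies $\lambda(x)=\lambda(y)$;
- $x\sim_{t+1}y$ implies $x_p\sim_t y_p$ for every port $p$.

A scenario $B\in\mathcal S$ is a *$T$-bridge* if there are $A_0,\dots,A_q\in\mathcal S$, possibly repeated, and a $T$-fold of the disjoint union $B\sqcup A_0\sqcup\dots\sqcup A_q$ such that:

1. for each $i$, some $u_i\in M_B$ and $u_i'\in M_{A_i}$ satisfy $u_i\sim_T u_i'$;
2. no class of $\sim_0$ contains a member of every $A_i$.

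The *depth* $\rho(B)$ is the least $T\ge0$ for which $B$ is not a $T$-bridge, or $\infty$ if there is none.

A fold can be truncated, so $B$ is a $T$-bridge exactly when $T<\rho(B)$.

A *map* $\varphi$ between systems sends legitimate vertices to legitimate vertices with the same label and satisfies $\varphi(x_p)=\varphi(x)_p$. Sources may be sent to vertices of either kind.

**Definition 3 (Bridge).** $B\in\mathcal S$ is a *bridge* if $B$ and some $A_0,\dots,A_q\in\mathcal S$ have maps $\varphi,\varphi_0,\dots,\varphi_q$ into one system such that each $\varphi_i(M_{A_i})$ meets $\varphi(M_B)$, while $\bigcap_i\varphi_i(M_{A_i})=\emptyset$.

Equivalently, Definition 2 holds for some $T\ge1$ with all the relations $\sim_t$ equal. In one direction, relate vertices that have the same image. In the other, map to the quotient, where a class is legitimate if it contains a legitimate vertex. In particular, a bridge has infinite depth.

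## V. The Community Election Algorithm and RAC

**Definition 4 (Safety and RAC).** A protocol is *safe* if, in every execution of every $B\in\mathcal S$, the members' values stay in the convex hull of the members' initial values. A safe protocol achieves *Resilient Asymptotic Consensus* (RAC) in $B$ if, in every execution of $B$, the members' values converge to a common limit.

### A. Exchanges

In an *exchange of length $m$*, each legitimate $x$ starts with a datum $z_x$ of a prescribed type. Every vertex $y$ emits a message $\mu_y^t$ in round $t+1$, for $0\le t<m$. Legitimate vertices use
$$\mu_x^0=(\lambda(x),z_x),\qquad \mu_x^{t+1}=(\mu_x^t,\mu_{x_1}^t,\dots,\mu_{x_{d_x}}^t).$$
The *view* of $u$ is $\mu_u^m$.

An *explanation* of this view is an exchange of length $m$ in some $A\in\mathcal S$, with any data of that type and any source messages, in which some member has the same view. The set of the members' data in an explanation is a *quorum* of $u$. An agent with no explanation takes $\{z_u\}$ as its only quorum. This never happens to a member.

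When the data are themselves sets, an element is:

- *confirmed* at $u$ if it lies in all sets of some quorum of $u$;
- *seen* at $u$ if it lies in some set of every quorum of $u$.

### B. Readers

For each sequence of fewer than $m$ ports, a view contains a claimed datum, found by unpacking the nested messages along those ports. It is undefined if the unpacking fails. If the ports lead back from $u$ to $r$ through legitimate vertices, the claimed datum is $z_r$.

A *sketch* $D$ is a directed multigraph on $\{1,\dots,m\}$ with at most $2m$ arcs, each marked by a port number at most $m$, together with a nonempty set of *roots*. There are at most $2^s$ sketches, where
$$s=\lceil m+2m\log_2(m^3+1)\rceil.$$

A *reader* of $D$ is a pair $(D,y)$, where $y$ is reachable from every root. For each root, fix a simple path from it to $y$. The marks on this path, read backwards, form a port sequence. The *reading* of $(D,y)$ at an agent lists the claimed data for these sequences, one per root.

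### C. The Algorithm

The Community Election Algorithm (CEA) runs in *epochs* $m=2,4,8,\dots$. All exchanges of epoch $m$ have length $m$. At the start of an epoch, each agent activates all readers.

An epoch has *stages* $j=s,s-1,\dots,1$. Stage $j$ uses the threshold $\tau=2^{j-1}/m$ and has $L=2m^4+1$ *phases*. Each agent keeps a *record* $h_u$, a list of points that is emptied when a stage begins. In phase $t$ of a stage, agent $u$ does the following.

1. Exchange the values $\xi_u$. Let $I_u$ be the intersection of the convex hulls of the quorums of $u$.
2. Exchange the sets $I_u$. Let $J_u$ be the set of points seen. Append to $h_u$ a confirmed point, chosen by a fixed rule, or $\xi_u$ if there is none.
3. Exchange the records $h_u$. Retire each active reader unless its reading consists of records of length $t$, extends its reading of phase $t-1$ root by root (if $t>1$), and contains an element of every quorum of $u$. Let $H_u$ be the set of pairs $(D,h)$ such that a still active reader of $D$ has read $h$.
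4. Exchange the finite sets $H_u$. Retire each reader that contributed an unconfirmed pair. Call $h$ *popular* if $(D,h)$ is seen for at least $\tau$ sketches $D$. Let $K_u$ consist of the lexicographically first popular record, or be empty if there is none.
5. Exchange the sets $K_u$, whose type is "at most one record". Let $K_u'$ be the set of confirmed records.
6. Exchange the sets $K_u'$. If exactly one record is seen, and its last entry lies in $J_u$, set $\xi_u$ to that entry. Retire each reader whose reading in step 3 contains a record confirmed in this step.

Step 4 is well defined, because the pairs seen lie in the finitely many finite sets of any one quorum.

## VI. Theoretical Results

Let $e_0=0$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Put
$$\sigma(B)=\max\{2,\rho(B),n_B,\Delta_B\}.$$

**Theorem 1.** *Let $\mathcal S$ be any specification and let $q\ge1$.*

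1. *Let $B\in\mathcal S$ and $0\le T<\rho(B)$. Every safe protocol has an execution in $B$, with initial values in $\{e_0,\dots,e_q\}$, such that at each time $t\le T$ two members differ by at least $1/q$ in some coordinate.*
2. *CEA is safe. In every execution of every $B\in\mathcal S$ with $\rho(B)<\infty$, the members hold one common, unchanging value after $O(\sigma(B)^6\log\sigma(B))$ rounds. The implied constant is absolute.*

**Theorem 2.** *Consider the following hypotheses on $\mathcal S$.*

- *(a) $q=1$, no scenario has helpers, and the members of each scenario have distinct labels.*
- *(b) Every scenario has at most $n$ legitimate vertices.*
- *(c) Only finitely many labels occur.*

*If $B\in\mathcal S$ is not a bridge, then $\rho(B)\le n_B+1$ under (a), and $\rho(B)\le(q+2)n$ under (b). Under any one of (a), (b) and (c), some safe protocol achieves RAC in $B$ if and only if $\rho(B)<\infty$.*

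**Remark 1.** Under (a), the time depends only on the size of the community and its members' degrees, however large the network is. Case (c) includes anonymous agents of bounded degree in networks of unknown size.

**Remark 2.** Agents need not know when agreement has been reached. If a bound on $\sigma(B)$ is known, they can stop at a fixed time.

### A. Proof Idea

A fold tells the sources how to make several scenarios indistinguishable, which gives the lower bound. Conversely, quorums without a common element produce a fold. Beyond the depth, quorums therefore intersect, and each member can propose a point that all members recognize as safe.

The main difficulty is to select one true proposal. There are exponentially many sketches, and the adversary can make members disagree about them one at a time. However, every surviving sketch reads the record of some member, so some true record is read by a $1/m$ fraction of them. Records can only be extended, so the widely read records form a forest with few leaves. Every phase uses up a leaf. The number of surviving sketches therefore halves in each stage, and the true sketch can disappear only when its proposal has been adopted.

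### B. Formal Analysis

Fix $B\in\mathcal S$ and write $M=M_B$. The true exchange is one of the explanations, which gives two facts.

**(Q1)** The set $\{z_v:v\in M\}$ is a quorum of every member. Every quorum of $u$ contains $z_u$.

**(Q2)** An element seen at a member lies in the set of some member. An element lying in the sets of all members is confirmed at every member.

**Proposition 2 (Intersection).** *In an exchange of length $m\ge\rho(B)$, any $q+1$ quorums of members of $B$ have a common element.*

*Proof.* Suppose that $Q_0,\dots,Q_q$ have none. Let $Q_i$ be a quorum of $u_i\in M$, coming from an exchange in $A_i$ in which the member $u_i'$ has the view of $u_i$. On $B\sqcup A_0\sqcup\dots\sqcup A_q$, define
$$x\sim_t y\iff(\mu_x^0,\dots,\mu_x^t)=(\mu_y^0,\dots,\mu_y^t),$$
where $\mu^m$ is a fixed dummy symbol for sources.

For legitimate $x$, the message $\mu_x^{t+1}$ determines $\mu_x^0,\dots,\mu_x^t$ and all of $\mu_{x_p}^0,\dots,\mu_{x_p}^t$. Hence these relations form an $m$-fold, and $u_i\sim_m u_i'$.

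Legitimate vertices in one class of $\sim_0$ have the same datum. A class containing a member of every $A_i$ would therefore give a common element of the $Q_i$. So $B$ is an $m$-bridge, contrary to $m\ge\rho(B)$. ∎

Since $q\ge1$ and repetitions are allowed, any two quorums intersect. This gives a third fact.

**(Q3)** If $m\ge\rho(B)$, an element confirmed at one member is seen at every member.

**Proposition 3 (True readers).** *Let $m\ge\sigma(B)$. There are a nonempty $R\subseteq M$, a sketch $D^*$, and for each member $u$ a reader of $D^*$ whose reading at $u$ is always $(z_r)_{r\in R}$. This reading contains an element of every quorum of every member.*

*Proof.* Draw an arc $x_p\to x$ marked $p$ whenever both ends are legitimate. Let $P(u)$ be the set of members from which $u$ is reachable, including $u$.

In any exchange, replace the data of the members outside $P(u)$ by $z_u$. Keep all other data and all source messages. The view of $u$ does not change, so $\{z_v:v\in P(u)\}$ is a quorum of $u$.

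Choose $c\in M$ with $R=P(c)$ minimal under inclusion. Apply Proposition 2 to an exchange with distinct data. It shows that, for each member $u$, there is some $w\in P(u)\cap R$. Then $P(w)\subseteq R$, so $P(w)=R$ by minimality. Hence $c\in P(w)\subseteq P(u)$.

Thus all of $R$ reaches $c$, and $c$ reaches all of $M$. An in-tree and an out-tree at $c$ witness this with at most $2m$ arcs. Numbering the legitimate vertices turns these arcs into a sketch $D^*$ with root set $R$. The member numbered $y$ uses the reader $(D^*,y)$.

Finally, $\{z_r:r\in R\}$ is a quorum of $c$, so Proposition 2 gives the last claim. ∎

Let $W$ be the set of sketches that have an active reader at some member.

**Proposition 4 (Halving).** *Let $m\ge\sigma(B)$. If $|W|\le2^j$ when stage $j$ begins, then $|W|<2^{j-1}$ when it ends.*

*Proof.* Let $\mathcal T_t$ be the set of records $h$ such that, in phase $t$, the pair $(D,h)$ lies in $\bigcup_{u\in M}H_u$ for at least $\tau$ sketches $D$. By (Q2), every record that is popular at a member in phase $t$ belongs to $\mathcal T_t$.

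*a) Prefixes.* Let $h\in\mathcal T_{t+1}$, and let $h^-$ be its prefix of length $t$. For at least $\tau$ sketches $D$, a reader of $D$ at some member read $h$ and passed step 3 of phase $t+1$. That reader read $h^-$ in phase $t$ and survived step 4. So $(D,h^-)$ was confirmed at that member, and by (Q3) it was seen at all members.

Therefore $h^-$ was popular at every member, and $h^-\in\mathcal T_t$. The sets $\mathcal T_1,\dots,\mathcal T_L$ thus form the levels of a forest ordered by extension.

*b) Every nonempty level contains a leaf.* This is clear for level $L$. Suppose that $t<L$, that $\mathcal T_t\ne\emptyset$, and that every record in $\mathcal T_t$ has a child.

By a), the set of popular records at every member is exactly $\mathcal T_t$. All members therefore choose the same $h\in\mathcal T_t$. By (Q2), $h$ is confirmed at all members in step 5, and again in step 6. Every reader at a member that read $h$ is then retired. By the extension test of step 3, $h$ has no child, a contradiction.

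*c) There are at most $2m^4$ leaves.* A *thread* consists of a member, a reader active at that member when the stage begins, and a root of the reader's sketch. There are at most $m^32^j$ threads.

The records that one thread contributes to $H_u$ in successive phases extend one another. No leaf extends another leaf, so a thread contributes at most one leaf. Each leaf is contributed by at least $\tau$ threads. Hence there are at most $m^32^j/\tau=2m^4$ leaves.

*d) Counting sketches.* If $\mathcal T_L$ were nonempty, all $L=2m^4+1$ levels would be nonempty by a). This contradicts b) and c), so $\mathcal T_L=\emptyset$.

Each sketch $D$ remaining in $W$ has a reader, at some member $u$, that passed step 3 of phase $L$. By (Q1), its reading contains the true record $h_v$ of some member $v$, so $(D,h_v)\in H_u$. There are at most $m$ true records. None lies in $\mathcal T_L$, so each is paired with fewer than $\tau$ sketches. Thus $|W|<m\tau=2^{j-1}$. ∎

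### C. Proof of Theorem 1

*Part 1.* Take a $T$-fold as in Definition 2, and run the protocol on the disjoint union. For each class of $\sim_0$, choose an $i$ such that the class contains no member of $A_i$. Give its legitimate vertices the initial value $e_i$.

We arrange that, after $t\le T$ rounds, $\sim_t$-equivalent legitimate vertices have equal states. This holds for $t=0$. If it holds for some $t<T$, the legitimate vertices of each $\sim_t$-class emit one common message in round $t+1$. Let the sources of that class emit the same message, or a fixed symbol if the class has no legitimate vertex. Legitimate vertices $x\sim_{t+1}y$ had equal states and now receive equal messages on every port. This completes the induction.

Safety in $A_i$ keeps $u_i'$ in $\operatorname{conv}\{e_l:l\ne i\}$. Hence $\xi_{u_i}(t)$ lies in that set for all $t\le T$. The coordinates of $\xi_{u_0}(t)$ sum to 1, so one of them, say the $i$-th, is at least $1/q$. The $i$-th coordinate of $\xi_{u_i}(t)$ is 0.

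*Part 2, safety.* Take any $B\in\mathcal S$ and any epoch. By (Q1), each member's set $I_v$ lies in the convex hull of the members' current values. By (Q2), $J_u\subseteq\bigcup_{v\in M}I_v$ for every member $u$. A value only ever changes to a point of $J_u$. So the hull of the members' values never grows, and agreement persists once it is reached.

*Part 2, agreement.* Consider the first epoch with $m\ge\sigma(B)$.

In step 1 of any phase, Proposition 2 shows that any $q+1$ convex hulls of members' quorums intersect. These sets are compact, so Helly's theorem gives $\bigcap_{u\in M}I_u\ne\emptyset$. By (Q2), every member has a confirmed point in step 2. By (Q3),
$$\text{the point appended by any member lies in }J_v\text{ for all }v\in M.\tag{1}$$

In step 5, suppose that $h$ is confirmed at one member and $h'$ at another. The two quorums share a set, which contains both $h$ and $h'$ and has at most one element. Hence
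$$\Big|\bigcup_{v\in M}K_v'\Big|\le1.\tag{2}$$

Initially $|W|\le2^s$. By Proposition 4, $W$ is empty after the last stage. Consider the first step at which one of the true readers of Proposition 3 is retired.

This is not a step 3, because true readings pass all three tests. It is not a step 4, because the pairs $(D^*,h_r)$ with $r\in R$ then lie in $H_u$ for every member $u$, and so are confirmed by (Q2).

It is therefore a step 6, in which a true record $h_r$ is confirmed at some member. By (Q3), every member sees $h_r$. By (Q2) and (2), no member sees another record. By (1), all members adopt the last entry of $h_r$.

Epoch $m$ lasts $6mLs=O(m^6\log m)$ rounds. The epoch considered has $m<2\sigma(B)$, and summing over the epochs up to it gives the bound. ∎

### D. Proof of Theorem 2

Suppose that $B$ is a $T$-bridge, and restrict the relations of the fold to the legitimate vertices. The number of strict refinements is at most the number of these vertices minus the number of classes of $\sim_0$ among them.

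Under (b), this is less than $(q+2)n$. Under (a), no class contains two legitimate vertices of $A_0\sqcup A_1$: labels separate those of one scenario, and condition 2 of Definition 2 separates $A_0$ from $A_1$. So there are at most $n_B$ strict refinements.

For $T=(q+2)n$ and $T=n_B+1$ respectively, there is therefore a $t<T$ such that $\sim_t$ and $\sim_{t+1}$ agree on legitimate vertices. For legitimate $x\sim_t y$ we then have $x_p\sim_t y_p$. Moreover, $u_i\sim_t u_i'$, and $\sim_t$ refines $\sim_0$. The constant fold $\sim_t$ shows that $B$ is a bridge. This proves both bounds.

If $\rho(B)<\infty$, CEA achieves RAC. Suppose that $\rho(B)=\infty$, and fix a safe protocol.

Under (a) or (b), $B$ is a bridge. The construction in Part 1 of Theorem 1 then runs forever with a constant fold, and the members never approach one another.

Under (c), apply that construction for every $T$, with the same fixed symbol. There are finitely many labels and initial values, and sources only copy legitimate messages or emit the fixed symbol. By induction on $t$, only finitely many states and messages occur in round $t$ over all these executions. König's lemma gives one infinite execution of $B$ with a gap of at least $1/q$ at every time. ∎

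*Implications.* If some safe protocol guarantees a gap below $1/q$ on the inputs $e_0,\dots,e_q$ by time $T$, then $\rho(B)\le T$. CEA then agrees exactly, on all inputs, in time polynomial in $T$, $n_B$ and $\Delta_B$. Under (a) or (b), every impossibility of community consensus has a covering proof with just $q+2$ scenarios. Taking all legitimate agents as members, the theorems also apply to global consensus in the models of [4]–[9].

## VII. Examples

We compute the criterion in place of simulating it. Throughout, $q=1$.

### A. Example 1: $k$ External Neighbors and $f$ Malicious Agents

Agents in an undirected graph $G$ know their own identifiers and those of their neighbors, and order their ports by identifier. Let $\mathcal S_{k,f}$ contain a scenario for every $G$ and all $F\subsetneq U\subseteq V(G)$ such that $|F|\le f$ and each agent of $U$ has at most $k$ neighbors outside $U$. The members are $U\setminus F$. All other agents are represented by sources, in either the broadcast or the Byzantine way.

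Call $G[U]$ *splittable* if there are $F,Z_0,Z_1\subseteq U$, each of size at most $f$, and $S_0,S_1\subseteq U$, neither contained in $F$, such that:

- $S_0\cap S_1=\emptyset$ (broadcast), or $S_0\cap S_1\subseteq F$ (Byzantine);
- each agent of $S_i\setminus F$ has at most $k$ neighbors in $U\setminus(S_i\cup Z_i)$, for $i=0,1$.

**Corollary 1.** *If $G[U]$ is not splittable, then for every admissible choice of $F$ and of the external edges, CEA reaches exact agreement in a number of rounds polynomial in $|U|+k$. If it is splittable, then for some $F$ no protocol that is safe for $\mathcal S_{k,f}$ achieves RAC, even without external edges.*

*Proof.* Hypothesis (a) holds, so it suffices to relate splitting to bridges.

Given a bridge, let $S_i$ consist of the agents of $U$ that have a representing vertex mapped into $\varphi_i(M_{A_i})$. Each $S_i$ contains a member, and only an agent with several representatives can lie in both. Let $Z_i$ consist of the identifiers in $U$ that are malicious in $A_i$.

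An agent $x\in S_i\setminus F$ has the same image, and hence the same label, as a member $x'$ of $A_i$. A neighbor of $x$ in $U\setminus S_i$ corresponds to a port of $x'$ that does not lead to a member. In $A_i$ that neighbor is malicious or external, and at most $k$ neighbors of $x'$ are external. So $G[U]$ is splittable.

Conversely, take a splitting, and let $B$ be the scenario on $G[U]$ with malicious set $F$. Let $G_i$ keep only the edges of $G[U]$ that meet $S_i\setminus F$. On $G_i$, the community $S_i\cup Z_i$ with malicious set $Z_i\setminus S_i$ gives a scenario $A_i\in\mathcal S_{k,f}$ whose members are $S_i$. The labels on $S_i\setminus F$ are unchanged.

In the broadcast case, modify $B$ by making each $w\in S_i\cap F$ legitimate, with its label and ports from $G_i$. In the Byzantine case, use two copies $w^0,w^1$ of each $w\in F$, and treat $w^i$ in this way if $w\in S_i$. The agents of $S_1\setminus F$ listen to the copies $w^1$, and the other members of $B$ listen to the copies $w^0$. In both cases, $B$, $A_0$ and $A_1$ map into the resulting system as Definition 3 requires. ∎

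For $f=0$, not being splittable is exactly $(k+1)$-robustness in the sense of [3].

A clique on $N\ge2$ agents is unsplittable exactly when
$$N\ge2k+2f+1\ \text{ (broadcast)},\qquad N\ge2k+3f+1\ \text{ (Byzantine)}.$$
Indeed, a splitting has $|S_i|\ge N-k-f$, while $|S_0|+|S_1|$ is at most $N$ or $N+f$, respectively. Below these thresholds, take $F$ empty or of size $\min\{f,N-2\}$, respectively. Halve the remaining agents, and add $F$ to both halves.

### B. Example 2: Anonymous Agents with No Fault Bound

Now agents in an undirected graph know only their degrees. For $0\le\theta<1$, let $\mathcal S_\theta$ contain every scenario in which each member $u$ has at most $\theta d_u$ non-member neighbors. All non-members are treated as Byzantine.

**Corollary 2.** *For $\mathcal S_\theta$, RAC is impossible in a scenario exactly when there are disjoint nonempty $S_0,S_1\subseteq M$ such that each $u\in S_i$ has at most $\theta d_u$ neighbors in $M\setminus S_i$. Otherwise the depth is at most $|M|$.*

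*Proof.* Given such sets, turn each source heard by $S_0\cup S_1$ into a legitimate vertex of degree one, attached to its listener. Then $S_i$ and its attached vertices are the members of a scenario $A_i\in\mathcal S_\theta$. This gives a bridge, which rules out RAC as in the proof of Theorem 2.

Conversely, suppose that $B$ is an $|M|$-bridge. Let $S_i^t$ be the set of members of $B$ that are $\sim_t$-equivalent to a member of $A_i$. These sets are nonempty and decrease with $t$, and $S_0^t\cap S_1^t=\emptyset$. So for some $t<|M|$ we have $S_i^t=S_i^{t+1}$ for both $i$.

Each $u\in S_i^t$ is then $\sim_{t+1}$-equivalent to a member $u'$ of $A_i$. A port of $u$ leading to $M\setminus S_i^t$ corresponds to a port of $u'$ leading to a non-member. There are at most $\theta d_u$ of these. ∎

If such sets exist, the one of smaller volume shows that $G[M]$ has conductance at most $\theta/(1-\theta)$. Bounded-degree expanders can have conductance arbitrarily close to $1/2$. So every $\theta<1/3$ is tolerated by arbitrarily large communities of bounded degree.

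The constant $1/3$ is sharp. Suppose that each member $u$ has $d_u^M\ge3$ member neighbors and at least $d_u^M/2+1$ others. Then Proposition 1 supplies $S_0$ and $S_1$, whatever the internal topology. For $\theta>1/3$, such scenarios belong to $\mathcal S_\theta$ when the degrees are large enough.

### C. Example 3: Long Messages Are Necessary

For each $w\in\{1,2\}^n$, let $B_w$ have members $x^0$ and $y$, and helpers $x^1,\dots,x^n$. Vertex $x^i$ has label $i$, and $x^0$ has no ports. For $i\ge1$, port $w_i$ of $x^i$ listens to $x^{i-1}$, and its other port listens to a source. Vertex $y$ has label $w$ and listens only to $x^n$.

Let $\mathcal S$ consist of these scenarios. Forwarding everything lets $y$ safely copy the value of $x^0$, so all depths are at most $n+1$.

Now take any safe protocol that agrees in every $B_w$ by time $T$. Run it on a binary tree whose $2^n$ leaves are copies of $x^0$ holding arbitrary bits. Let all $2^n$ vertices $y$ listen to the root, and give every vertex other than the leaves the initial value 0. Every $B_w$ maps into this system.

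A leaf hears nothing, so safety forces it to keep its bit. The vertex labeled $w$ must therefore recover the bit of leaf $w$ from the root's messages. Those messages take at least $2^{2^n}$ different forms over the $T$ rounds. If $T$ is polynomial in $n$, some message has exponentially many bits.

## VIII. Practical Use Cases

*Distributed sensing.* A designer may know only that each region has few faulty sensors and that each sensor has few links to other regions. Corollary 1 says which regional topologies allow every region to keep its own estimate. A negative answer applies to every deterministic protocol with that safety requirement, so the topology or the requirement must change.

*Sharded systems.* A shard may rely on other shards to relay messages while keeping their values out of its decision. Those relays are helpers in our model. For systems of bounded size, Theorem 2 reduces feasibility to the absence of a bridge.

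## IX. Conclusions

For deterministic synchronous protocols, depth decides whether a community can agree in bounded time. Together with size and degree, it determines the agreement time up to a polynomial. One algorithm serves all communities of finite depth at once.

CEA quantifies over the whole specification, so for an arbitrary infinite specification it need not be computable. Example 3 rules out short messages in general, but not for particular families such as $\mathcal S_{k,f}$. Efficient implementations for such families, a smaller exponent, and the corresponding criteria for randomized or asynchronous protocols are left open.
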